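# Evolving Recurrent Neural Networks are Quadratically Faster than Analog Ones

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Recurrent neural networks with evolving weights and those with static real weights both decide P/poly in polynomial time and all languages in exponential time. Here, we determine how fast they are. With $N$ neurons and weights of magnitude at most $N$, evolving rational networks decide every language in time asymptotic to $2^{n/2+1}/(N\sqrt{\log_2 N})$ as $n$ and then $N$ grow. For static real networks, the corresponding time is $2^{n+1}/(N^2\log_2 N)$. Both bounds are optimal for almost every language, leading constants included. Moreover, rational and real evolving networks are equivalent up to a constant factor in time. Static real networks simulate them with a quadratic slowdown, which is necessary at every time scale from $n$ to $2^{n/2}$.**

## I. Introduction

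A neural network can hold unlimited information in its synapses in two ways: the weights may be infinitely precise, or they may keep changing. Siegelmann and Sontag showed that the first possibility leads beyond Turing machines [1]. Cabessa and Siegelmann proved that the second yields the same power, both in polynomial and in exponential time [2], and later that two-valued evolving weights suffice [3]. Cabessa and Strozecki refined these results into hierarchies between **P** and **P/poly** [4].

These equivalences ignore polynomial changes in running time, and the constructions for arbitrary languages scan a table of at least $2^n$ bits. Here, we find the optimal time for both models, in the asymptotically exact form that Shannon and Lupanov gave to circuit complexity [5], [6]. We also prove that the gap between the two models is exactly quadratic, at polynomial as well as exponential time scales.

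The closest techniques come from feedforward networks. Selecting a weight and then reading its digits is the bit extraction method of [7], extended to several bits per layer in [8]. It allows a network to memorize a number of bits quadratic in its depth [9]–[11], which suggests the exponent $n/2$. Our construction serves all input lengths with a single bounded evolution, and uses asymptotically every synapse at every step.

For the lower bound, one must count the behaviors of $N$ neurons during $T$ steps, where $T$ is exponentially large. The known methods bound the number of storable bits by $O(N^3T^2)$ [12], by $O(N^2T^2\log(NT))$ [8], or, by rounding weights of magnitude $B$ as in [1], by $O(N^2T^2\log(NB))$. We obtain the sharp value $(\frac12+o(1))N^2T^2\log N$. The proof adapts the layer-by-layer count of [7], [8] and the counting of connected components of [13], [14]. It combines them with local Taylor approximation, an idea familiar from Yomdin's work on entropy [15].

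## II. Static Recurrent Neural Networks

We use the model of [1], [2], [16]. A *recurrent neural network* has $N$ neurons, initially at $0$, and two input lines $u_d,u_v$. Its dynamics is

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}x_j(t)+b_{i1}u_d(t)+b_{i2}u_v(t)+c_i\Big),\tag{1}$$

where $\sigma(x)=\min(1,\max(0,x))$. Biases count as weights. A network with static real weights, also called analog, is denoted by RNN[$\mathbb R$].

A word $u\in\{0,1\}^+$ is presented bit by bit on $u_d$ at times $0,\dots,|u|-1$, while $u_v=1$. Both lines are $0$ afterwards. Two of the neurons, $y_d$ and $y_v$, are outputs. The word is *classified at time $\tau$* if both outputs vanish at all other times, $y_v(\tau)=1$, and $y_d(\tau)\in\{0,1\}$. It is accepted if $y_d(\tau)=1$. A network $\mathcal N$ *decides* $L$ if it classifies every word and accepts exactly those of $L$. Its *time* $T_{\mathcal N}(n)$ is the largest classification time of a word of length at most $n$.

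*Theorem 1 (Siegelmann and Sontag [1]):* RNN[$\mathbb R$]'s decide all languages in exponential time, and exactly **P/poly** in polynomial time.

Logarithms are in base 2, and $x\leftarrow\sigma(\cdots)$ denotes the update rule of a neuron $x$. We need one static device, a version of the sawtooth map used in [17], [10]. For even $r$, the *$r$-decoder* with incoming signal $h$ consists of the neurons

$$w_j\leftarrow\sigma(r\xi-j)\quad(0\le j<r),\qquad\text{where }\ \xi=h+\sum_{j<r}(-1)^jw_j .$$

Here $\xi$ is an abbreviation, not a neuron. The decoder *displays* a digit $e\in\{0,\dots,r/2-1\}$ if $w_{2j-1}=1$ for $j\le e$ and $w_{2j-1}=0$ for $j>e$. Any function $\varphi$ of the displayed digit is then affine in the neurons:

$$\varphi(e)=\varphi(0)+\sum_{1\le j<r/2}\big(\varphi(j)-\varphi(j-1)\big)w_{2j-1}.\tag{2}$$

*Lemma 1:* Suppose that $h(t_0)=\sum_{k\ge0}2e_kr^{-k-1}$ with digits $0\le e_k<r/2$, and that $h$ vanishes at all other times. Then the decoder displays $0$ up to time $t_0$, and displays $e_k$ at time $t_0+k+1$.

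*Proof:* All $w_j$ vanish up to time $t_0$. Suppose that $\xi(t_0+k)=\xi_k$, where $\xi_k=\sum_{i\ge0}2e_{k+i}r^{-i-1}$. This holds for $k=0$. We have $r\xi_k=2e_k+\xi_{k+1}$ and $0\le\xi_{k+1}<1$. At the next time, $w_j$ therefore equals $1$ for $j<2e_k$, equals $\xi_{k+1}$ for $j=2e_k$, and vanishes for $j>2e_k$. So $e_k$ is displayed, and the alternating sum is $\xi_{k+1}$. ☐

## III. Evolving Recurrent Neural Networks

In an *evolving* network [2], the weights in (1) depend on $t$, though not on the input, and remain in a bounded interval. We write Ev-RNN[$\mathbb Q$] or Ev-RNN[$\mathbb R$] according to whether they are rational or real.

*Theorem 2 (Cabessa and Siegelmann [2]):* Both Ev-RNN[$\mathbb Q$]'s and Ev-RNN[$\mathbb R$]'s decide all languages in exponential time, and exactly **P/poly** in polynomial time.

A network has *type* $(N,B)$ if it has $N$ neurons and all its weights lie in $[-B,B]$, where $B$ is a positive integer. We set

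$$\kappa=N(N+3),\qquad \Lambda=(N+3)(B+1),\qquad \Delta=\kappa\,(\log N+\log\log\Lambda+13).$$

The $\kappa$ weights used at step $t$ form a *table*. For a given input, let $\Phi_t:\mathbb R^N\to\mathbb R^N$ be the update map of that step. The following is the linear precision principle of [1], [2].

*Lemma 2:* If $\tilde x(0)=0$ and $\|\tilde x(t+1)-\Phi_t(\tilde x(t))\|_\infty\le\eta$ for all $t<T$, then $\|\tilde x(t)-x(t)\|_\infty\le\eta\Lambda^T$ for all $t\le T$.

*Proof:* Each $\Phi_t$ is $\Lambda$-Lipschitz, and $\sum_{i<T}\Lambda^i\le\Lambda^T$. ☐

An evolution with finitely many distinct tables can be made static without slowdown.

*Lemma 3:* Suppose that an evolving network of type $(N,B)$ uses $J$ distinct tables. Then some RNN[$\mathbb R$] with $O(JN)$ neurons and weights of magnitude $O(J+NB)$ contains neurons $x_i^e$ such that $\sum_{e=1}^Jx_i^e(t+2)=x_i(t)$, for every input and all $i,t$.

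*Proof:* Let $e_t\in\{1,\dots,J\}$ be the index of the table of step $t$. Put $r=2J+2$ and $\omega=\sum_t2e_tr^{-t-1}$. The neurons $h'\leftarrow\sigma(1)$ and $h\leftarrow\sigma(\omega-h')$ give $h(1)=\omega$, and $h=0$ at all other times. An $r$-decoder fed by $h$ thus displays $0$ at times $0$ and $1$, and $e_t$ at time $t+2$.

Let $\chi_e=w_{2e-1}-w_{2e+1}$ be the indicator that $e$ is displayed. Let $A_i^e$ be the affine form of neuron $i$ in table $e$, applied to the sums $\sum_{e'}x_j^{e'}$ and to copies of the input lines delayed by two steps. Set

$$x_i^e\leftarrow\sigma\big(A_i^e-\Lambda(1-\chi_e)\big).$$

On arguments in $[0,1]$ we have $|A_i^e|<\Lambda$. Hence only the displayed table contributes, and the claim follows by induction on $t$. ☐

It is convenient to describe an evolving network as a *program*, that is, a fixed infinite sequence of assignments $x\leftarrow\sigma(\text{affine form})$. A neuron that is not assigned keeps its value through $x\leftarrow\sigma(x)$. Output neurons are instead reset to $0$ when not assigned.

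Every program records its input in the base-4 code of [16], by executing at each step

$$G\leftarrow\sigma(\tfrac14G+\tfrac34),\quad G_v\leftarrow\sigma(u_v-G),\quad G_d\leftarrow\sigma(u_d-G),\quad X\leftarrow\sigma(X+\tfrac14G_v+\tfrac12G_d).$$

Then $G(t)=1-4^{-t}$, and $X(t+1)=\sum_{i<t}(u_v(i)+2u_d(i))4^{-i-1}$. From time $m+1$ on, the first $m$ symbols of both input streams can be *replayed* in $O(m)$ steps. To do so, copy $X$ into a neuron $X'$ and repeat the sequence

$$\bar u_v\leftarrow\sigma(4X');\quad \bar u_d\leftarrow\sigma(4X'-2);\quad X'\leftarrow\sigma(4X'-\bar u_v-2\bar u_d).$$

*Lemma 4:* There is a fixed finite set of rational assignments, on a fixed set of neurons, with the following property. Consider any circuit of binary NAND gates with $s$ nodes in topological order, whose inputs are the first $m$ symbols of both streams. Some sequence of $O(s^2)$ of these assignments, started after time $m$, places the values of the nodes successively in a neuron $g$.

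*Proof:* List the input nodes first, in order of arrival. Before node $j$ is treated, a neuron $Z$ holds $\sum_{k\ge j}z_k4^{-(k-j+1)}$. Here $z_k\in\{0,1,2\}$ counts the wires entering node $k$ from already treated nodes of value $1$. Initially, $Z$ is set to $0$.

Since $z_j\le4Z\le z_j+\frac23$, the assignments $g_1\leftarrow\sigma(12Z-2)$ and $g_2\leftarrow\sigma(12Z-5)$ give the indicators of $z_j\ge1$ and $z_j=2$. Execute $Z\leftarrow\sigma(4Z-g_1-g_2)$. If $j$ is a gate, execute $g\leftarrow\sigma(1-g_2)$. If it is an input, obtain $g$ by replay.

Let $m_{jk}\in\{0,1,2\}$ be the number of wires from $j$ to $k$. Clear a neuron $V$, execute $V\leftarrow\sigma((V+m_{jk}g)/4)$ for $k=s,\dots,j+1$, and then execute $Z\leftarrow\sigma(Z+V)$. This establishes the invariant for $j+1$. ☐

## IV. The Computational Speed of Evolving Recurrent Neural Networks

We first construct fast networks for arbitrary languages, and prove by counting that they are optimal. We then compare the static and evolving models at every time scale.

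*Proposition 1:* Let $\varepsilon>0$ and let $N$ be large enough in terms of $\varepsilon$. Every language $L$ is decided by an Ev-RNN[$\mathbb Q$] $\mathcal N$ and by an RNN[$\mathbb R$] $\mathcal N'$, both of type $(N,N)$, such that for all large $n$,

$$T_{\mathcal N}(n)\le(1+\varepsilon)\frac{2^{n/2+1}}{N\sqrt{\log N}},\qquad T_{\mathcal N'}(n)\le(1+\varepsilon)\frac{2^{n+1}}{N^2\log N}.$$

*Proof:* The network waits $i$ steps, reads the current weight of one synapse, and extracts its $k$-th digit. In the evolving case, there are about $d^2/2$ pairs $(i,k)$ with $i+k\le d$, and this is the source of the speed-up.

Let $r=2^{\ell+1}$ be the largest power of two not exceeding $N/\log N$. Put

$$\rho=\big\lfloor\sqrt{N-2N/\log N}\big\rfloor,\qquad\Gamma=\rho^4\ell=(1-o(1))N^2\log N .$$

Below, $\mathrm{poly}(n)$ denotes polynomials that may depend on $N$.

*Addresses.* For a word $u$ of length $n$, let $\nu<2^{n+1}$ be the integer with binary expansion $1u$. Write $\nu=\Gamma\nu'+\nu''$ with $0\le\nu''<\Gamma$. Identify $\nu''$ with a triple $(p,q,j)$, where $p,q\in\{1,\dots,\rho\}^2$ and $0\le j<\ell$.

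- In the evolving case, write $\nu'=d(d+1)/2+k$ with $0\le k\le d$, and put $i=d-k$. Then $d\le d_n:=2^{n/2+1}/\sqrt\Gamma$.
- In the static case, put $i=0$ and $k=d=\nu'$. Then $d\le d_n:=2^{n+1}/\Gamma$.

*Computing the address.* A first sub-network runs a program in stages $n=1,2,\dots$. It contains $4\rho+\ell$ *selector* neurons, one for each possible value of each of $p_1,p_2,q_1,q_2,j$.

Stage $n$ uses Lemma 4 to evaluate a circuit on the first $n+1$ symbols of the input streams. If $|u|=n$, the circuit outputs a flag $1$, the binary digits of $i$ and $d$, and the indicators of the values of $p_1,p_2,q_1,q_2,j$. Otherwise it outputs only zeros. These functions are computable in polynomial time, so a circuit of size $\mathrm{poly}(n)$ exists. The indicators are shifted one at a time into a shift register of length $4\rho+\ell$, which is then added to the selectors in one step.

The stage also computes the flag times $2^{-i}$. A neuron $Y$ starts with the flag. For each binary digit $g$ of $i$, of significance $2^a\le d_n$, execute

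$$Y'\leftarrow\sigma(Y-g),\qquad Y''\leftarrow\sigma(Y+g-1).$$

Multiply $Y''$ by $2^{-2^a}$, using at most $2^a/N+N$ multiplications by $2^{-N}$ or $\frac12$. Then execute $Y\leftarrow\sigma(Y'+Y'')$. The flag times $2^{-d}$ is computed likewise. At the end $t_n$ of the stage, these two values appear for one step on two neurons $Y_1,Y_2$, which are otherwise $0$.

The times $t_n$ are strictly increasing and independent of the input. Stage $n$ lasts at most $4d_n/N+\mathrm{poly}(n)$ steps, so

$$t_n\le16d_n/N+\mathrm{poly}(n).\tag{3}$$

On a word of length $n$, the selectors are correct from time $t_n$ on. Moreover, $(Y_1,Y_2)$ equals $(2^{-i},2^{-d})$ at time $t_n$ and vanishes at all other times.

This sub-network has $O(\rho+\ell)$ neurons. Its weights are rational, and both their magnitude and the number of distinct tables are bounded by absolute constants. In the static case, we replace it by the network of Lemma 3, which has $O(\rho+\ell)$ neurons and weights of magnitude $O(\rho+\ell)$. We then read each of its neurons as the corresponding sum, and increase $t_n$ by $2$.

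*Timers.* Add the neurons

$$\gamma\leftarrow\sigma(2\gamma+Y_1),\qquad\gamma'\leftarrow\sigma(2\gamma-1),\qquad\pi\leftarrow\sigma(2\gamma-1-\gamma').$$

We have $\gamma\le\frac12$ before time $t_n+i+1$, and $\gamma=1$ from then on. Thus $\pi$ equals $1$ at time $t_n+i+2$ and vanishes otherwise. A second timer, fed by $Y_2$, gives a pulse $\pi'$ at time $t_n+d+2$. Let $\pi_a$ and $\pi'_a$ be copies of these pulses delayed by $a\le6$ steps.

*Reading a synapse.* For $1\le\alpha\le\rho$, add neurons $R_\alpha,C_\alpha$ with rule $\sigma(\pi+s-1)$, where $s$ is the selector of $p_1=\alpha$ and of $p_2=\alpha$, respectively. Add neurons $R'_\alpha,C'_\alpha$ with rule $\sigma(\pi_1+s-1)$, where $s$ is the selector of $q_1=\alpha$ and of $q_2=\alpha$, respectively. For each $v=(\alpha,\beta)\in\{1,\dots,\rho\}^2$, add a neuron

$$h_v\leftarrow\sigma\Big(\sum_{v'}\theta_{vv'}(t)\,h_{v'}+R_\alpha+C_\beta+\pi_1+R'_\alpha+C'_\beta-2\Big),$$

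with weights $\theta_{vv'}(t)\in[0,1]$ to be chosen.

Put $\tau=t_n+i+4$. All $h_v$ vanish before time $\tau$. At time $\tau-1$, the active control neurons in this rule are $R_{p_1},C_{p_2},\pi_1$. So at time $\tau$ we have $h_p=1$, and all other $h_v$ vanish. At time $\tau$, the active control neurons are $R'_{q_1},C'_{q_2}$. So at time $\tau+1$ we have $h_q=\theta_{qp}(\tau)$, and all other $h_v$ vanish. From time $\tau+2$ on, all $h_v$ vanish.

*Reading a digit.* Feed $\sum_vh_v$ to an $r$-decoder. If $\theta_{qp}(\tau)=\sum_a2e_ar^{-a-1}$ with $0\le e_a<2^\ell$, then by Lemma 1 the digit $e_k$ is displayed at time $\tau+k+2=t_n+d+6$. For $0\le b<\ell$, add a neuron

$$o_b\leftarrow\sigma(\mathrm{bit}_b+s+\pi'_4-2),$$

where $s$ is the selector of $j=b$, and $\mathrm{bit}_b$ is the affine form (2) for bit $b$ of the displayed digit. Set $y_d\leftarrow\sigma(\sum_bo_b)$ and $y_v=\pi'_6$. The word is classified at time $t_n+d+8$, and the answer is bit $j$ of $e_k$.

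*Storing the language.* In the static case, $(k,p,q,j)$ determines $\nu$, and hence $u$. We write the membership bit of $u$ in bit $j$ of digit $k$ of the static weight $\theta_{qp}$, and set unused bits to $0$.

In the evolving case, we write it in the same position of $\theta_{qp}(\tau)$. No two words share a position. Indeed, $d$ is non-decreasing in $\nu$ and $t_n$ is strictly increasing, so $\tau+k=t_n+d+4$ is strictly larger for longer words. Thus $(\tau,k,p,q,j)$ determines $n$, then $i$, and then $\nu$. Furthermore, only finitely many words use a given $\tau$, since $t_n\le\tau$. Every $\theta_{qp}(\tau)$ is therefore rational.

In both cases the network decides $L$. For large $N$, it has $\rho^2+r+O(\rho+\ell)\le N$ neurons and weights of magnitude at most $N$; we pad it with idle neurons. By (3), its time is at most $(1+16/N)d_n+\mathrm{poly}(n)$, which gives the claim. ☐

The lower bounds use two classical facts about real polynomials of degree at most $D\ge1$ in $W$ variables.

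- **(F1)** Any $M\ge W$ such polynomials take at most $(8\mathrm eDM/W)^W$ sign vectors in $\{-,0,+\}^M$ [13], [12].
- **(F2)** The common zero set of any family of such polynomials has at most $D(2D-1)^{W-1}\le(2D)^W$ connected components [18].

Say that a network *realizes* a set $S$ of words of length at most $n$ *within time $T$* if it classifies all words of length at most $n$ by time $T$, and accepts exactly those of $S$ among them.

*Lemma 5:* The logarithm of the number of sets realized within time $T$ is at most

(a) $\frac12\Delta T^2+O(T(n+\log T))$ for Ev-RNN[$\mathbb R$]'s of type $(N,B)$;

(b) $\Delta T+O(n+\log T)$ for RNN[$\mathbb R$]'s of type $(N,B)$;

(c) $O(N^2T(NT+n))$ for evolving networks with $N$ neurons and no bound on the weights.

The implied constants depend on $N,B$ in (a) and (b), and are absolute in (c).

*Proof:* Part (c) is the argument of [12]. Fix a word, and fix which of the three linear pieces of $\sigma$ each neuron uses at each step. Every argument $P$ of $\sigma$ is then a polynomial of degree at most $T$ in the $\kappa T$ weights. Over all words and choices, there are at most $M=2^{n+2}NT3^{NT}$ polynomials $P$ and $P-1$. Their signs determine, step by step, the pieces actually used and the answers. By (F1), there are at most $(8\mathrm eTM)^{\kappa T}$ realized sets, as required.

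We prove (a) and (b) together. Let $W_t$ be the number of weights involved in the first $t$ steps, so that $W_t=\kappa t$ in (a) and $W_t=\kappa$ in (b). Put

$$W=W_T,\qquad\delta=2^{-T},\qquad D=\lceil2\log\Lambda\rceil+3,\qquad\eta_0=\Lambda^{-T}/16 .$$

Note that $\Lambda^T\delta^{D+1}\le\eta_0$. Cover $[-B,B]^W$ by $(B2^T)^W$ cubes of side $2\delta$ contained in it. Fix one cube, and write its points as $\theta^\circ+z$ with $\|z\|_\infty\le\delta$. For each set realized by weights in this cube, choose one *representative* $z$.

*Step 1: reduction to degree $D$.* To each word of length at most $n$ we attach a decision tree of depth $T$. Each node carries polynomials $\hat x_1,\dots,\hat x_N$ in $z$, all zero at the root.

At a node of depth $t<T$, let $Q_i$ be the argument of $\sigma$ in (1) at step $t$, with weights $\theta^\circ+z$ and with $\hat x_j$ in place of $x_j(t)$. Obtain $P_i$ from $Q_i$ by deleting all monomials of degree greater than $D$. The node has $3N$ *tests*, namely the polynomials

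$$P_i-\eta,\qquad P_i-\tfrac12-\eta',\qquad P_i-1-\eta''\qquad(1\le i\le N).$$

Every test, at every node of every tree, has its own shift in $(0,\eta_0)$. The node has one child for each vector of strict signs. At that child, $\hat x_i$ is $0$ if the first test is negative. Otherwise it is $1$ if the third test is positive, and $P_i$ if not.

The polynomials $P_i$ do not depend on the shifts. We choose the shifts so that no test vanishes at a representative, and no $W+1$ tests have a common zero in $\mathbb R^W$. Almost every choice works, because there are finitely many tests and the image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero.

Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a polynomial. By induction, at depth $t$ we have $\|\hat x_i\|_1\le\Lambda^t$ and

$$\|Q_i\|_1\le(B+1)(N\Lambda^t+3)\le\Lambda^{t+1}.$$

Hence $|Q_i(z)-P_i(z)|\le\Lambda^T\delta^{D+1}\le\eta_0$ on the cube.

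A representative $z$ follows one path in each tree. Along that path, each new value $\hat x_i(z)$ is within $\eta_0$ of $\sigma(P_i(z))$, and so within $2\eta_0$ of $\sigma(Q_i(z))$. By Lemma 2, it is within $\frac18$ of the true activation. Consequently, $\sigma(P_i(z))$ is within $\frac3{16}$ of the true activation. Since $y_d$ is Boolean, its value is revealed by the sign of its second test. The paths followed by a representative therefore determine its realized set.

*Step 2: counting for at most $W$ words.* An *itinerary* for a set $U$ of words is a choice of one root-to-leaf path for each word of $U$, such that some $z\in\mathbb R^W$ satisfies all the corresponding strict inequalities.

Suppose that $|U|\le W$. Once the first $t-1$ moves of all paths are fixed, the next moves are determined by the signs of at most $3NW$ polynomials of degree at most $D$ in $W_t$ variables. By (F1), the number of itineraries for $U$ is at most

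$$\Pi=\prod_{t=1}^T\big(24\mathrm eDN\,W/W_t\big)^{W_t}.$$

*Step 3: reduction to $W$ words.* Consider an itinerary for all words of length at most $n$. Multiply each test on its paths by $\pm1$, so that the itinerary requires all of them to be positive. Let $R$ be the non-empty closed set on which all of them are non-negative.

Choose $z^*\in R$ at which the set $I$ of vanishing tests is as large as possible. By the choice of shifts, $|I|\le W$. Let $Z$ be the connected component, containing $z^*$, of the common zero set of $I$. By maximality, every test of the itinerary outside $I$ is strictly positive on $Z\cap R$. Hence $Z\cap R$ is both open and closed in $Z$, and so equals $Z$.

Let $U$ be the set of words whose path contains a test of $I$. Then $|U|\le W$. For any word outside $U$, every point of $Z$ follows the prescribed path. The whole itinerary is therefore determined by $U$, its restriction to $U$, the set $I$, and the component $Z$. By Step 2 and (F2), the number of itineraries is at most

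$$2^{(n+1)W}\cdot\Pi\cdot(3NTW+1)^W\cdot(2D)^W .$$

Summing over the cubes, the logarithm of the number of realized sets is at most

$$WT+\log\Pi+O(W(n+\log T)).$$

In case (a), the inequality $t\log(T/t)\le T$ gives

$$WT+\log\Pi\le\tfrac12\kappa T^2\big(\log(24\mathrm eDN)+4\big)+O(T).$$

In case (b), $WT+\log\Pi=\kappa T(\log(24\mathrm eDN)+1)$. Since $D\le4\log\Lambda$ and $24\mathrm e\cdot4\cdot16<2^{13}$, both claims follow. ☐

"Almost every language" refers to including each word independently with probability $\frac12$.

*Proposition 2:* For almost every language $L$, every network $\mathcal N$ of any type $(N,B)$ that decides $L$ satisfies

$$\liminf_{n\to\infty}\frac{T_{\mathcal N}(n)}{2^{n/2+1}}\ge\frac1{\sqrt\Delta}\ \text{ if it is evolving},\qquad \liminf_{n\to\infty}\frac{T_{\mathcal N}(n)}{2^{n+1}}\ge\frac1\Delta\ \text{ if it is static}.$$

Even with unbounded evolving weights, $T_{\mathcal N}(n)\ge c\,2^{n/2}/N^{3/2}$ for all large $n$, where $c>0$ is absolute.

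*Proof:* Fix $N$, $B$ and a rational $\lambda\in(0,1)$. Take $T=\lfloor\lambda2^{n/2+1}/\sqrt\Delta\rfloor$ in the evolving case, and $T=\lfloor\lambda2^{n+1}/\Delta\rfloor$ in the static case. By Lemma 5, the logarithm of the number of realized sets is at most $(\lambda+o(1))2^{n+1}$.

There are $2^{n+1}-2$ words of length at most $n$. The probabilities that the restriction of $L$ is realized within time $T$ are therefore summable over $n$. The Borel–Cantelli lemma and a countable union over $N,B,\lambda$ give the first two bounds. The last bound follows in the same way from Lemma 5(c). ☐

If $\log\log B=o(\log N)$, then $\Delta=(1+o(1))N^2\log N$. Propositions 1 and 2 thus match, and they replace the unspecified exponential times of Theorems 1 and 2 by exact asymptotics.

**Theorem 3:** Let $B(N)\ge N$ be integers with $\log\log B(N)=o(\log N)$. For every $\varepsilon>0$ and all sufficiently large $N$, the following holds for networks of type $(N,B(N))$. Each time bound is meant for all large $n$.

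(a) Every language is decided by an Ev-RNN[$\mathbb Q$] in time at most $1+\varepsilon$ times
$$\frac{2^{n/2+1}}{N\sqrt{\log N}}.$$
For almost every language, every Ev-RNN[$\mathbb R$] deciding it needs at least $1-\varepsilon$ times this quantity.

(b) Every language is decided by an RNN[$\mathbb R$] in time at most $1+\varepsilon$ times
$$\frac{2^{n+1}}{N^2\log N}.$$
For almost every language, every RNN[$\mathbb R$] deciding it needs at least $1-\varepsilon$ times this quantity.

We now turn to arbitrary time scales. The next programs run in stages $m=1,2,\dots$. Each stage waits until the symbols it needs are recorded, and clears its working neurons. It then computes two bits $A\le F$, where $F$ says whether an answer has been found and $A$ is that answer. It ends with the simultaneous assignments

$$y_v\leftarrow\sigma(F-E),\qquad y_d\leftarrow\sigma(A-E),\qquad E\leftarrow\sigma(E+F).$$

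The neuron $E$ is never cleared, so only the first answer is output.

*Lemma 6:* Suppose that an Ev-RNN[$\mathbb R$] $\mathcal N$ decides $L$. Then $L$ is decided by an Ev-RNN[$\mathbb Q$] in time $O(T_{\mathcal N}(n))$, and by an RNN[$\mathbb R$] in time $O(T_{\mathcal N}(n)^2)$.

*Proof:* Let $\mathcal N$ have type $(N,B)$. For stage $m$, put $H=2^m$ and $P=\lceil(H+1)\log\Lambda\rceil+2$. Approximate each weight of the first $H$ tables, within $B2^{-P}$, by a number

$$B\sum_{a=1}^P\epsilon_a2^{-a},\qquad\epsilon_a\in\{-1,0,1\}.$$

The stage replays the input and applies these $H$ rational tables to $N$ working neurons. The error per step is at most $\Lambda2^{-P}\le\Lambda^{-H}/4$. By Lemma 2, each simulated output $\tilde y$ is within $\frac14$ of its true Boolean value, which therefore equals $\sigma(2\tilde y-\frac12)$. These values of $y_v$ and $y_d$ are accumulated in $F$ and $A$.

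The stage takes $O(2^m)$ steps. It finds the answer as soon as $2^m$ is at least the classification time of the input. Summing over the stages proves the first claim.

For the second claim, we evaluate the same affine forms by Horner's rule. Let $z_1,\dots,z_{N+3}\in[0,1]$ be the arguments of one form, including the constant $1$, and let $\epsilon_{ja}$ be the digits of its weights. Starting from $S=0$, replace $S$ by

$$\tfrac12\Big(S+\sum_j\epsilon_{ja}z_j\Big)\qquad\text{for }a=P,\dots,1.$$

The new activation is then $\sigma(BS)$. It is kept in a spare neuron until all $N$ forms have been evaluated. Throughout, $|S|\le N+3$, so $S$ can be held in one neuron as $\frac12+S/(2N+6)$.

Stage $m$ now takes $O(HP)=O(4^m)$ steps, and the whole program uses finitely many distinct tables. Lemma 3, with two additional neurons that sum the outputs, makes it static at the cost of three steps. ☐

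*Proposition 3:* Let $f$ be non-decreasing, with $n\le f(n)\le2^{n/2}$ for all $n\ge4$. Some language is decided by an Ev-RNN[$\mathbb Q$] in time $O(f(n))$, but requires time $\Omega(f(n))$ on every Ev-RNN[$\mathbb R$] and time $\Omega(f(n)^2)$ on every RNN[$\mathbb R$].

*Proof:* For $n\ge4$, put $\mu(n)=\lfloor\log f(n)\rfloor$, so that $4\le2\mu(n)\le n<2^{\mu(n)+1}$. Given a language $K$, let $L_K$ consist of the words $u$ with $|u|\ge4$ whose prefix of length $2\mu(|u|)$ belongs to $K$.

By Proposition 1, some Ev-RNN[$\mathbb Q$] $\mathcal N_K$ decides $K$ and takes $O(2^m)$ steps on words of length $2m$. We decide $L_K$ in stages. Stage 1 rejects the words of length less than $4$. For $m\ge2$, the set $I_m=\{n\ge4:\mu(n)=m\}$ is an interval below $2^{m+1}$, possibly empty.

If $I_m=[n_0,n_1]$, stage $m$ computes by replay the indicator $F=u_v(n_0-1)-u_v(n_1)$ of $|u|\in I_m$. If $I_m$ is empty, it sets $F=0$. It then runs $\mathcal N_K$ on the first $2m$ symbols, and lets $A$ be the conjunction of $F$ and the answer. The stage takes $O(2^m)$ steps. A word of length $n\ge4$ is answered in stage $\mu(n)$, hence in time $O(f(n))$.

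Now choose $K$ at random. The restriction of $L_K$ to words of length at most $n$ determines the $4^{\mu(n)}\ge f(n)^2/4$ membership bits of $K$ at length $2\mu(n)$. So it equals any given set with probability at most $2^{-f(n)^2/4}$.

Fix a type $(N,B)$, and recall that $n\le f(n)$. By Lemma 5(b) and (c), there is $c>0$ such that, for large $n$, at most $2^{f(n)^2/8}$ sets are realized either by a static network within time $\lceil cf(n)^2\rceil$ or by an evolving network within time $\lceil cf(n)\rceil$. The restriction of $L_K$ is one of them with probability at most $2^{-n^2/8}$. By the Borel–Cantelli lemma and a countable union over types, almost every $K$ gives both lower bounds. ☐

Let $\mathbf{Stat}_{\mathbb R}(f)$, $\mathbf{Ev}_{\mathbb Q}(f)$ and $\mathbf{Ev}_{\mathbb R}(f)$ be the classes of languages decided in time $O(f(n))$ by the three kinds of networks. A static network is a special case of an evolving one, so Lemma 6 and Proposition 3 give the following comparison.

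**Theorem 4:** Let $f$ be non-decreasing, with $f(n)\ge n$. Then

$$\mathbf{Stat}_{\mathbb R}(f)\subseteq\mathbf{Ev}_{\mathbb Q}(f)=\mathbf{Ev}_{\mathbb R}(f)\subseteq\mathbf{Stat}_{\mathbb R}(f^2).$$

If moreover $f(n)\le2^{n/2}$ for all $n\ge4$, then:

(a) $\mathbf{Ev}_{\mathbb Q}(f)\not\subseteq\mathbf{Stat}_{\mathbb R}(g)$ whenever $g=o(f^2)$;

(b) $\mathbf{Ev}_{\mathbb R}(g)\subsetneq\mathbf{Ev}_{\mathbb Q}(f)$ whenever $g=o(f)$.

Taking unions over polynomial or exponential $f$, and applying Theorem 1, recovers Theorem 2.

## V. Conclusion

We determined the time that evolving and analog networks need for an arbitrary language, including its leading constant. At equal size, the optimal analog time is asymptotically half the square of the optimal evolving time. The quadratic gap persists down to linear time, so the equivalence of [2] does not extend to any fixed polynomial time bound $O(n^k)$ with $k\ge1$. By contrast, its two evolving models are equivalent at every time scale.

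The speed-up needs change and precision together. A static network has finitely many weights, and can use $O(T)$ bits about them in $T$ steps. By Lemma 3, an evolution through finitely many values, such as the two-valued evolutions of [3], [4], does no better. A general rational evolution offers new precise weights at every step, and gives access to the order of $T^2$ bits. The restriction to two-valued weights, harmless for **P/poly**, can thus force a quadratic slowdown.

Two questions remain open. First, the exact constant is proved for weight bounds between $N$ and $2^{N^{o(1)}}$. For arbitrary weights the optimal time is still $\Theta(2^{n/2})$, but we only locate its dependence on $N$ between $N^{-3/2}$ and $(N\sqrt{\log N})^{-1}$. Second, our separating languages come from counting, and it would be interesting to exhibit the quadratic gap on a natural problem.
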